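# Minimax Rates for Wasserstein Generative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein generative regression learns a regression function and a conditional distribution with one conditional generator. We determine the minimax exponent of this problem in the joint 1-Wasserstein distance, for uniform noise, every Hölder smoothness $\beta>0$, and all dimensions of the covariate, the noise and the response. The covariate distribution is arbitrary and unknown. One estimator attains this exponent and, at the same time, the optimal regression rate $n^{-2\beta/(2\beta+d)}$. The exponent is always more than twice the one proved by Song, Wang, Shen, Lin and Huang. For $\beta>1$ it is the minimum of three terms. One of them occurs only in the presence of covariates and is caused by crossings of the graphs traced by the generator.

**Keywords**: Conditional generator, metric entropy, minimax rate, nonparametric regression, Wasserstein distance.

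## 1 Introduction

A conditional generator represents a response $Y\in\mathbb R^q$ as $g^*(X,\eta)$, where $X\in\mathbb R^d$ is a covariate and $\eta\in\mathbb R^m$ is independent noise with a known law. Song et al. (2023) proposed Wasserstein generative regression (WGR), which estimates $g^*$ by combining a Wasserstein loss with a least squares loss. For a $\beta$-Hölder generator, their Theorems 1 and 2 bound the squared regression error and the joint Wasserstein error by $n^{-a_0}$ up to logarithms, where
$$
a_0=\frac{\beta}{2\beta+\{3(m+d)\}\vee\{2\beta(d+q+1)\}}\le\frac1{2(d+q+2)} .
$$
For large enough $\beta$, their Theorem 3 raises the regression exponent to $3/\{2(d+q+2)\}$. They ask whether these bounds are optimal. We refer throughout to the arXiv version of their paper.

Sharper results are known in related models. Without covariates and for $m\le q$, Chae (2022) proved the upper bound $n^{-\beta/(2\beta+m)}$ and the lower bound $n^{-\beta/(2\beta+m-2)}$. Stéphanovitch, Aamari and Levrard (2024) attained $n^{-\beta/(2\beta+m-2)}\vee n^{-1/2}$. Both upper bounds hold up to logarithms. With covariates, Liu et al. (2021) gave joint Wasserstein bounds that do not exploit a smooth generator. Tang and Yang (2025) found minimax rates for smooth conditional densities on manifolds, also by combining adversarial and least squares losses. Tamano and Imaizumi (2026) treated smooth pushforward models in causal inference under a regular target design. Park, Moon and Kim (2026) allowed arbitrary designs, for the integrated conditional loss and conditional laws with Hölder order at most one in $x$.

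These results do not determine the rate in the WGR model. There the design is arbitrary, the generator may be degenerate, and $m$ may exceed $q$, as it does in the simulations of Song et al.

We show that the minimax exponent is the following number $\gamma=\gamma(\beta,d,m,q)$. For $\beta>1$, put
$$
p=m\wedge q,\qquad m_0=m\wedge\beta q,\qquad \kappa=(m-m_0)\wedge(\beta-1)d ,
$$
$$
\gamma=\min\left\{\frac{\beta}{2\beta+d+p-2},\ \ \frac{\beta}{d+m_0},\ \ \frac{2\beta+\kappa}{2d+2m_0+4\kappa}\right\}. \tag{1}
$$
For $0<\beta\le1$, put
$$
1/\gamma=\min\{(d+m)/\beta,\ \ d+m+(1-\beta)q,\ \ d+q\}. \tag{2}
$$

The first term in (1) comes from perturbing a smooth density. For $m\le q$ it is the exponent suggested by applying the theorem of Stéphanovitch et al. to $(x,u)\mapsto(x,g^*(x,u))$. The second comes from generators that scatter the noise into many small clusters. The third comes from overlapping clusters that move with $x$ at different slopes. It has no counterpart without covariates, since $\kappa=0$ when $d=0$, and it can determine the rate even for a scalar response.

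Several ideas in the proofs are borrowed. Critics indexed by pairs of candidates go back to Yatracos (1985) and were used by Chae and by Stéphanovitch et al. Combining Taylor approximation with semialgebraic geometry is the method of Yomdin (1983); see also Burguet (2011). We also use Maurey's sampling argument (Pisier, 1981). The lower bounds use bump perturbations as in Niles-Weed and Berthet (2022), Cantor-type maps in the manner of Whitney (1935) and Kaufman (1979), and nearly orthogonal ridge functions as in Siegel and Xu (2024).

Section 2 describes the model and the objective, Section 3 the function classes, and Section 4 the results. Section 5 concludes. Proofs are in the appendices.

## 2 Method

### 2.1 Conditional generator

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Let $\mathcal H$ be the set of maps $g:[0,1]^{d+m}\to\mathbb R^q$ whose components have derivatives up to order $\lfloor\beta\rfloor$ bounded by $B_1$, with the top derivatives $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B_1$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

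**Condition 1.** $P_X$ is an arbitrary unknown law on $[0,1]^d$, and $P_\eta$ is a known law on $[0,1]^m$.

**Condition 2.** $Y=g^*(X,\eta)$ for some $g^*\in\mathcal H$, with $\eta\sim P_\eta$ independent of $X$.

**Condition 3.** $P_\eta$ is uniform.

Up to rescaling, Conditions 1 and 2 are the support and smoothness assumptions of Song et al. Smoothness is imposed on the whole cube, as in their approximation lemma. Their Condition 4 is not needed. We also give upper bounds without our Condition 3.

Write $P_{X,g}$ for the law of $(X,g(X,\eta))$, and set
$$
\mu_g(x)=\mathbb E_\eta g(x,\eta),\qquad R(\nu)=\int\|\nu-\mu_{g^*}\|^2dP_X,\qquad r_n=n^{-\frac{2\beta}{2\beta+d}},\qquad e_n=n^{-\gamma}.
$$
The two errors of an estimator $\hat g$ are $R(\mu_{\hat g})$ and $W_1(P_{X,\hat g},P_{X,Y})$. On bounded sets, $W_1$ is equivalent to the bounded Lipschitz metric used by Song et al.

Constants $c,C>0$ depend only on $\beta,d,m,q,B_1$ and on an arbitrarily small number $\varepsilon>0$. We assume that $n$ exceeds such a constant. Entropy means the logarithm of a covering number.

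### 2.2 Objective function

Let $\mathcal M_n$ be a smallest $\sqrt{r_n}$-net of $\{\mu_g:g\in\mathcal H\}$ in the supremum norm, with elements in that set. Draw $\eta_1,\dots,\eta_J$ independently from $P_\eta$. Let $\tilde\mu_g$ be an element of $\mathcal M_n$ nearest to $J^{-1}\sum_jg(\cdot,\eta_j)$ in the supremum norm. Define
$$
\hat L_{\rm W}(g,f)=\frac1n\sum_{i=1}^n\Big\{\frac1J\sum_{j=1}^Jf(X_i,g(X_i,\eta_j))-f(X_i,Y_i)\Big\},\qquad
\hat L_{\rm LS}(g)=\frac1n\sum_{i=1}^n\|Y_i-\tilde\mu_g(X_i)\|^2 .
$$
For $\beta>1$ and positive weights, the estimator is
$$
\hat g\in\arg\min_{g\in\mathcal G}\Big\{\lambda_{\rm W}\max_{f\in\mathcal D}\hat L_{\rm W}(g,f)+\lambda_{\rm LS}\hat L_{\rm LS}(g)\Big\}. \tag{3}
$$
This differs from the original WGR estimator in three ways. The same $J$ noise draws serve in both losses, the fitted mean is rounded to $\mathcal M_n$ inside the quadratic loss, and the classes $\mathcal G,\mathcal D$ are chosen as below. The regression error is still that of the actual mean $\mu_{\hat g}$.

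## 3 Implementation

In this section $\beta>1$.

### 3.1 A multiscale critic class

Fix a smooth even probability density $\varphi$ supported in $[-1/2,1/2]$. In any dimension, write $\varphi_\ell(z)=\prod_i\ell^{-1}\varphi(z_i/\ell)$. Put $h_n=e_n^{1/\beta}$. A *scale* is a number $\ell=2^{-j}\in[e_n,1]$. It is *coarse* if $\ell\ge h_n$ and *fine* otherwise.

For a coarse scale, let
$$
\mathcal F_{n,\ell}=\{\ell\,\varphi_\ell*b:\ b:\mathbb R^{d+q}\to[-1,1]\text{ measurable}\}.
$$
For a fine scale we use smoothed conditional densities and a norm that does not involve the design:
$$
\pi_{g,\ell}(x,y)=\mathbb E_\eta\varphi_\ell(y-g(x,\eta)),\qquad \|\pi\|_*=\sup_{x\in[0,1]^d}\int|\pi(x,y)|\,dy .
$$
Let $\mathcal N_\ell$ be a smallest $(C_0e_n/\ell)$-net of $\{\pi_{g,\ell}:g\in\mathcal H\}$ for $\|\cdot\|_*$, with elements in that set. The constant $C_0$ is fixed in Lemma 6. With $\operatorname{cl}(t)=(-1)\vee(t\wedge1)$, let $\mathcal F_{n,\ell}$ consist of the functions
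$$
(x,y)\mapsto\ell\int\varphi_\ell(z-y)\operatorname{cl}\{n(\pi-\pi')(x,z)\}\,dz,\qquad \pi,\pi'\in\mathcal N_\ell .
$$
Let $\mathcal F_n$ be the union over all scales, and put $d_{\mathcal F_n}(P,P')=\sup_{f\in\mathcal F_n}(Pf-P'f)$. The class is symmetric. Its members are bounded by one, $C$-Lipschitz in $y$, and $n^C$-Lipschitz in $x$.

### 3.2 ReLU networks

**NG.** $\mathcal G$ is a finite class of ReLU networks within Hausdorff distance $1/n$ of $\mathcal H$, in the supremum norm on $[0,1]^{d+m}$.

**ND.** $\mathcal D$ is a finite class of ReLU networks within Hausdorff distance $1/n$ of $\mathcal F_n$, in the supremum norm on $[0,1]^d\times[-B_1-1,B_1+1]^q$.

Such classes exist, with networks of size polynomial in $n$. Indeed, $\mathcal H$ and $\mathcal F_n$ are totally bounded, and networks of that size approximate $n^C$-Lipschitz functions within $1/(2n)$ (Yarotsky, 2017). Neither class depends on $P_X$ or on the data.

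## 4 Error analysis and convergence

### 4.1 Error decomposition

Let $P_n$ and $P_{n,X}$ be the empirical laws of the pairs and of the covariates. Put
$$
\bar f_g(x)=\mathbb E_\eta f(x,g(x,\eta)),\qquad
\hat R(\nu)=\frac1n\sum_i\big\{\|Y_i-\nu(X_i)\|^2-\|Y_i-\mu_{g^*}(X_i)\|^2\big\}.
$$

**Lemma 1.** *Let $\beta>1$. Under Conditions 1–2, NG and ND,*
$$
\lambda_{\rm W}\,d_{\mathcal F_n}(P_{X,\hat g},P_{X,Y})+\lambda_{\rm LS}R(\mu_{\hat g})\le C\lambda_{\rm W}(\mathcal E_1+\mathcal E_2)+C\lambda_{\rm LS}(r_n+\mathcal E_1^2+\mathcal E_3),
$$
*where*
$$
\begin{aligned}
\mathcal E_1&=n^{-1}+W_1\Big(J^{-1}\sum_j\delta_{\eta_j},P_\eta\Big),\\
\mathcal E_2&=\sup_{f\in\mathcal F_n}|(P_n-P_{X,Y})f|+\sup_{f\in\mathcal F_n,\ g\in\mathcal H}|(P_{n,X}-P_X)\bar f_g|,\\
\mathcal E_3&=\max_{\nu\in\mathcal M_n}\{|\hat R(\nu)-R(\nu)|-R(\nu)/2\}_+ .
\end{aligned}
$$

The main work is to show that $\mathcal E_2$ has order $e_n$, up to a factor $n^\varepsilon$.

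### 4.2 Non-asymptotic error bounds

**Theorem 1.** *Let $\beta>1$, $\varepsilon>0$ and $J\ge n^{(m+2)/2}$. Under Conditions 1–3, NG and ND, the estimator (3) satisfies*
$$
\mathbb E R(\mu_{\hat g})\le C\Big(r_n+\frac{\lambda_{\rm W}}{\lambda_{\rm LS}}n^{-\gamma+\varepsilon}\Big),\qquad
\mathbb EW_1(P_{X,\hat g},P_{X,Y})\le C\Big(n^{-\gamma+\varepsilon}+\frac{\lambda_{\rm LS}}{\lambda_{\rm W}}r_n\Big)\log n .
$$
*In particular, if $\lambda_{\rm W}/\lambda_{\rm LS}=r_nn^{\gamma-\varepsilon}$, then*
$$
\mathbb E R(\mu_{\hat g})\le Cn^{-\frac{2\beta}{2\beta+d}},\qquad \mathbb EW_1(P_{X,\hat g},P_{X,Y})\le Cn^{-\gamma+\varepsilon}\log n .
$$
*Without Condition 3, the same holds with $\gamma$ replaced everywhere, including in $e_n$, by*
$$
\gamma'=\gamma(\beta,d,\infty,q)\vee\frac{\beta}{2\beta+d+m-2}.
$$

Since $r_n\le e_n$ for $\beta>1$, fixed weights give the bound $Cn^{-\gamma+\varepsilon}\log n$ for both errors. Condition 3 is used only when $q<m<\beta q+(\beta-1)d$.

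For rough generators we use estimators based on partitions. They are Markov kernels, and so can be written as generators driven by uniform noise.

**Theorem 2.** *Let $0<\beta\le1$. Under Conditions 1–2 there is an estimator $\hat g$ with*
$$
\mathbb E R(\mu_{\hat g})\le Cn^{-\frac{2\beta}{2\beta+d}},\qquad \mathbb EW_1(P_{X,\hat g},P_{X,Y})\le Cn^{-\gamma}\log n .
$$

Neither exponent can be improved, even if the design is known.

**Theorem 3.** *Let $\beta>0$ and $\varepsilon>0$, and let $P_X$ and $P_\eta$ be uniform. With infima over all estimators,*
$$
\inf_{\hat\nu}\sup_{g^*\in\mathcal H}\mathbb ER(\hat\nu)\ge cn^{-\frac{2\beta}{2\beta+d}},\qquad
\inf_{\hat P}\sup_{g^*\in\mathcal H}\mathbb EW_1(\hat P,P_{X,Y})\ge cn^{-\gamma-\varepsilon}.
$$

Thus, under Conditions 1–3, the minimax joint Wasserstein risk is $n^{-\gamma+o(1)}$ for every $(\beta,d,m,q)$. The optimal exponent is compatible with the classical regression rate of Stone (1982), in which $m$ and $q$ do not appear.

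A term-by-term check, using $d+q\ge2$ and $\kappa\le(\beta-1)d$, gives $1/(d+q)\le\gamma\le1/2$. The same holds for $\gamma'$, so both exceed $2a_0$. In the following table, each term of (1) is the minimum in one row.

| $(\beta,d,m,q)$ | $a_0$ | Wasserstein exponent $\gamma$ | Regression exponent |
|---|---|---|---|
| $(2,5,3,1)$ | $1/16$ | $1/4$ | $4/9$ |
| $(2,1,10,6)$ | $2/37$ | $2/11$ | $4/5$ |
| $(3,2,6,1)$ | $1/10$ | $9/22$ | $3/4$ |

The third term limits what smoothness can achieve. For a scalar response, $\gamma(\beta,d,1,1)\to1/2$ as $\beta\to\infty$, whereas $\gamma(\beta,d,\infty,1)\to(d+2)/(4d+2)$.

## 5 Conclusions

We have answered the optimality question of Song et al. at the level of exponents, and shown that one generator can be optimal for regression and distribution learning together. The result is statistical. Our estimators use $\beta$, the estimator (3) uses more noise draws than the original one, and we do not claim that it can be computed efficiently. The subpolynomial factors in the Wasserstein rate remain undetermined. So does the worst-case exponent over nonuniform reference laws when $\beta>1$ and $q<m<\beta q+(\beta-1)d$.

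# Appendices

## A Proof of Lemma 1

For $g\in\mathcal G$, choose $g^\circ\in\mathcal H$ within $1/n$ of $g$. For $f\in\mathcal F_n$, the map $u\mapsto f(x,g^\circ(x,u))$ is $C$-Lipschitz. Replace in turn $\mathcal D$ by $\mathcal F_n$, $g$ by $g^\circ$, the noise average by its expectation, the sample averages by their expectations, and $g^\circ$ by $g$. This gives
$$
\Big|\max_{f\in\mathcal D}\hat L_{\rm W}(g,f)-d_{\mathcal F_n}(P_{X,g},P_{X,Y})\Big|\le C\mathcal E_1+\mathcal E_2 .
$$
The function $J^{-1}\sum_jg(\cdot,\eta_j)$ is uniformly within $C\mathcal E_1$ of $\mu_{g^\circ}$. Hence $\|\tilde\mu_g-\mu_g\|_\infty\le\sqrt{r_n}+C\mathcal E_1$.

Up to a term not depending on $g$, $\hat L_{\rm LS}(g)$ equals $\hat R(\tilde\mu_g)$, and
$$
\tfrac12R(\tilde\mu_g)-\mathcal E_3\le\hat R(\tilde\mu_g)\le\tfrac32R(\tilde\mu_g)+\mathcal E_3. \tag{A.1}
$$
Take $\bar g\in\mathcal G$ within $1/n$ of $g^*$. Then $d_{\mathcal F_n}(P_{X,\bar g},P_{X,Y})\le C/n$ and $R(\tilde\mu_{\bar g})\le C(r_n+\mathcal E_1^2)$. The objective at $\hat g$ is at most that at $\bar g$. The lemma follows from the two displays and $R(\mu_{\hat g})\le2R(\tilde\mu_{\hat g})+C(r_n+\mathcal E_1^2)$. ∎

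## B Proofs of the main theorems

### Proof of Theorem 1

Lemmas 1, 2 and 8 give
$$
\lambda_{\rm W}\mathbb E\,d_{\mathcal F_n}(P_{X,\hat g},P_{X,Y})+\lambda_{\rm LS}\mathbb ER(\mu_{\hat g})\le C(\lambda_{\rm W}n^\varepsilon e_n+\lambda_{\rm LS}r_n).
$$
Both terms on the left are nonnegative, which proves the regression bound. For the Wasserstein bound, apply Lemma 7 to an element of $\mathcal H$ within $1/n$ of $\hat g$. The lemmas also cover $\gamma'$ when Condition 3 is dropped. ∎

### Proof of Theorem 2

Put $D=1/\gamma\ge d+1$. The support of $P_{X,Y}$ meets at most $Ct^{-D}$ dyadic cubes of side $t\le1$. The three bounds in (2) follow, respectively, by cutting $[0,1]^{d+m}$ into cubes of side $t^{1/\beta}$, by cutting it into cubes of side $t$, and from boundedness.

Let $\ell$ be the largest power of two not exceeding $e_n$. For laws on a fixed bounded set, the dyadic transport bound (see Weed and Bach, 2019) is
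$$
W_1(P,P')\le C\ell+C\sum_{\ell\le t\le1}t\sum_{Q\text{ of side }t}|P(Q)-P'(Q)|,
$$
where $t$ and $Q$ are dyadic. Suppose a random law $\tilde P$ satisfies $\mathbb E\{\tilde P(Q)-P_{X,Y}(Q)\}^2\le CP_{X,Y}(Q)/n$ for all these cubes. Since $D\ge2$, Cauchy–Schwarz gives
$$
\mathbb EW_1(\tilde P,P_{X,Y})\le C\ell+Cn^{-1/2}\sum_{\ell\le t\le1}t^{1-D/2}\le Ce_n\log n. \tag{B.1}
$$

*Case 1: $D\ge2\beta+d$.* Let $\rho\le\ell$ be the largest power of two not exceeding $n^{-1/(2\beta+d)}$. Split the sample into two parts of size $n'=\lceil n/2\rceil-1$, discarding the rest. Call a dyadic $\rho$-cube in $[0,1]^d$ *heavy* if it contains at least $C_1\log n$ covariates from the first part.

For large $C_1$, Chernoff's inequality gives an event of probability at least $1-C/n$ on which heavy cubes have mass at least $2\log n/n'$ and all other $\rho$-cubes have mass at most $C\log n/n$. Both losses are bounded, so we may condition on a first part in this event.

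Partition $[0,1]^d$ into the heavy cubes and, inside each dyadic $\ell$-cube, the union of the remaining cubes. For $x$ in a piece $A$, the generator returns a uniformly chosen response among the $N_A$ observations of the second part with covariate in $A$. It returns zero if $N_A=0$.

The expected mass of the empty pieces is at most $n^{-2}+\ell^{-d}/n'\le C(e_n\wedge r_n)$. Also $\mathbb E[N_A^{-1};N_A>0]\le2/\{n'P_X(A)\}$. The variance part of the regression error is therefore at most $C\rho^{-d}/n$. The squared bias is at most $C\rho^{2\beta}+C\ell^{2\beta}\rho^{-d}\log n/n$. Each of these terms is $O(r_n)$.

Let $\tilde P$ be the fitted joint law, modified to use the law of $Y$ given $X\in A$ on each empty piece $A$. The modification costs $O(e_n)$ in expected $W_1$. Given the pieces containing the observations, the responses are independent with these conditional laws. So for a dyadic cube $U\times V$ of side at least $\ell$,
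$$
\mathbb E\{(\tilde P-P_{X,Y})(U\times V)\}^2\le\sum_{A\subset U}P_X(A)^2\,\frac{2\,\mathbb P(Y\in V\mid X\in A)}{n'P_X(A)}=\frac{2}{n'}P_{X,Y}(U\times V).
$$
Now (B.1) applies.

*Case 2: $D<2\beta+d$.* Here $\beta>1/2$ and $\ell^\beta\le\sqrt{r_n}$. Consider the kernels $\mathsf K$ that on each dyadic $\ell$-cube $A$ equal the law of $g(\zeta_A,\eta)$. Here $g\in\mathcal H$ is common to all cubes, and $\zeta_A$ is any random point of $A$ independent of $\eta$.

The mean $\mu_{\mathsf K}$ is uniformly within $C\sqrt{r_n}$ of $\mu_g$, and hence of its nearest element $\tilde\mu_{\mathsf K}\in\mathcal M_n$. Taking $g=g^*$ and $\zeta_A\sim P_X(\cdot\mid A)$ gives a kernel $\mathsf K^*$ with $W_1(P_X\otimes\mathsf K^*,P_{X,Y})\le C\ell$ and $R(\mu_{\mathsf K^*})\le Cr_n$.

Let $\hat{\mathsf K}$ minimize
$$
\frac{W_1(P_{n,X}\otimes\mathsf K,P_n)}{e_n\log n}+\frac1{nr_n}\sum_i\|Y_i-\tilde\mu_{\mathsf K}(X_i)\|^2
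$$
over a finite $1/n$-net of these kernels for the metric $\sup_xW_1$. Put
$$
\mathcal E'=W_1(P_n,P_{X,Y})+\sup_{\mathsf K}W_1(P_{n,X}\otimes\mathsf K,P_X\otimes\mathsf K).
$$
For a 1-Lipschitz $f$, the function $\int f(x,y)\mathsf K(x,dy)$ oscillates by at most $C\ell$ on dyadic $\ell$-cubes, and by at most $Ct^\beta$ on dyadic cubes of side $t>\ell$. Telescoping over dyadic partitions bounds the expected supremum in $\mathcal E'$ by $C\ell+Cn^{-1/2}\sum_{\ell\le t\le1}t^{\beta-d/2}$. Since $\beta-d/2\ge1-D/2$, (B.1) yields $\mathbb E\mathcal E'\le Ce_n\log n$.

Compare $\hat{\mathsf K}$ with the net element nearest to $\mathsf K^*$, and use (A.1). This gives
$$
\frac{W_1(P_X\otimes\hat{\mathsf K},P_{X,Y})}{e_n\log n}+\frac{R(\mu_{\hat{\mathsf K}})}{r_n}\le C\Big(1+\frac{\mathcal E'}{e_n\log n}+\frac{\mathcal E_3}{r_n}\Big).
$$
The right side has bounded expectation by Lemma 2. ∎

### Proof of Theorem 3

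Multiplying all generators by a small constant changes either loss by a bounded factor. It therefore suffices to construct generators whose Hölder norms are bounded independently of $n$.

*Step 1. Perturbations.* Fix $w_1\in C_c^\infty((0,1))$ with $0\le w_1\le1=w_1(1/2)$. For $s\in\mathbb R^d$, $z\in\mathbb R^q$ and $t\in\mathbb R^m$, put
$$
w(s)=\prod_iw_1(s_i),\qquad \psi(z)=c\,w_1^{(d+1)}(z_1)\prod_{i\ge2}w_1(z_i),\qquad \iota(t)=(t_1,\dots,t_p,\tfrac12,\dots,\tfrac12)\in\mathbb R^q,
$$
with $c$ chosen so that $|\psi|\le1$. Let $\Psi(s,t)=w(s)\psi(\iota(t))\prod_{i>p}w_1(t_i)$. Its integral in $t_1$ vanishes.

Each construction below has a base generator $g_0$ and *cells*, which are cubes of side $h$ in $[0,1]^{d+m}$ with disjoint interiors. In the local coordinates $(s,t)\in[0,1]^{d+m}$ of a cell,
$$
g_0=\ell\{k+(o+v\cdot s)\mathbf e_1+\iota(t)\}. \tag{B.2}
$$
Here $\mathbf e_1$ is the first unit vector, and $k\in\mathbb Z^q$, $o\in\mathbb R$, $v\in\mathbb R^d$ depend on the cell. The cells to be perturbed form $N$ groups, each of total volume $\omega$.

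Let $\theta\in\{\pm1\}^N$ and $0<\delta\le1/2$. On a cell of group $i$, replace $t_1$ in (B.2) by the solution $T$ of
$$
\int_0^T\{1+\delta\theta_i\Psi(s,t',t_2,\dots,t_m)\}\,dt'=t_1 .
$$
Leave $g_0$ unchanged elsewhere, and call the result $g_\theta$. The function $T-t_1$ vanishes near the boundary of the cell, and it and its derivatives of each fixed order are $O(\delta)$. So $g_\theta-g_0$ has bounded Hölder norm whenever $\ell\delta\le h^\beta$.

Write $P_\theta=P_{X,g_\theta}$ and $P_0=P_{X,g_0}$. Then $P_\theta$ is the image under $(x,u)\mapsto(x,g_0(x,u))$ of the density equal to $1+\delta\theta_i\Psi$ on group $i$ and to one elsewhere. In particular, $\chi^2(P_\theta,P_0)\le\delta^2$.

Suppose there are smooth $C/\ell$-Lipschitz functions $F_i$ with disjoint supports such that $F_i(x,g_0(x,u))$ vanishes on the other groups, and on group $i$ equals either $\psi(\iota(t))$ or $w(s)\psi(\iota(t))$. Then $(P_\theta-P_0)F_i=c\delta\omega\theta_i$. Testing with $\sum_i(\theta_i-\theta_i')F_i$ and applying Lemma 9 gives
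$$
\text{minimax risk}\ \ge\ cN\omega\ell\delta\qquad\text{if }n\delta^2\le N/100. \tag{B.3}
$$

*Step 2. The first term of (1).* Take $h=\ell=1/\lceil n^{1/(2\beta+d+p-2)}\rceil$ and $g_0(x,u)=(u_1,\dots,u_p,\ell/2,\dots,\ell/2)$. Use all cubes of the $h$-grid, grouped by their first $d+p$ coordinates. Then $N=h^{-(d+p)}$ and $N\omega=1$. With $F_i=w(s)\psi(y/\ell-k)$ and $\delta=h^{\beta-1}/10$, (B.3) gives the lower bound $ch^\beta$.

*Step 3. Cantor-type generators.* Let $A$ be a large multiple of four, $A_0=A/4$ and $B=\lceil2A^\beta\rceil$. Starting from $[0,1]$, repeatedly cut each interval into $A_0$ equal parts and keep the middle quarter of each part. Products of level-$j$ intervals are cubes $Z=Q\times Q'\subset[0,1]^d\times[0,1]^m$ of side $A^{-j}$, and their concentric doubles are disjoint. Let $\chi_Z$ be a rescaled copy of a fixed smooth cutoff, equal to one on $Z$ and supported in its double. Let $(s_Z,t_Z)$ be the affine local coordinates of $Z$.

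We will give cubes labels $a(Z)\in\{0,\dots,B-1\}^q$ and $b(Z)\in\{0,\dots,S-1\}^d$. To *distribute* $n_2$ labels over $n_1\ge n_2$ children means to give each label to the same, largest possible, number of children. The remaining children, at most half, are discarded with their descendants. For a constant $\Lambda$ and a depth $L$, define
$$
g_0=\sum_{j=1}^LB^{-j}\sum_{Z\text{ of level }j}\chi_Z\{a(Z)+\Lambda(b(Z)\cdot s_Z)\mathbf e_1\}+B^{-L}\sum_{Z\text{ of level }L}\chi_Z\,\iota(t_Z),
$$
where the sums run over retained cubes. The terms of level $j$ have Hölder norm at most $C_A(A^\beta/B)^j\le C_A2^{-j}$. So the norm of $g_0$ is bounded independently of $L$.

The cells are the retained cubes of level $L$. On a cell with ancestors $Z_1,\dots,Z_L$, (B.2) holds with
$$
h=A^{-L},\quad \ell=B^{-L}\le h^\beta,\quad k=\sum_jB^{L-j}a(Z_j),\quad v=\Lambda\sum_j(B/A)^{L-j}b(Z_j),
$$
and
$$
0\le\ell(o+v\cdot s)\le2\Lambda d(S-1)/B. \tag{B.4}
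$$
The cells have total volume at least $c_0^L$, where $c_0=4^{-(d+m)}/2$ does not depend on $A$.

We write $x\approx A^{\alpha L}$ if $\log x/(L\log A)\to\alpha$ when first $L\to\infty$ and then $A\to\infty$. Thus $c_0^L\approx1$ and $\ell\approx A^{-\beta L}$. In the end $A$ is fixed in terms of $\varepsilon$, so constants may depend on it.

*Step 4. The second term of (1), and formula (2).* Take $S=1$, so that $o=v=0$. Let $L_0$ be the integer part of $(\beta\wedge1)L$.

At levels $j\le L_0$, distribute $D_1=B^q\wedge A_0^m$ labels $a$ over the children of $Q'$, using the same labels for every child of $Q$. At later levels, distribute $D_2=B^q\wedge A_0^{d+m}$ labels over all children of $Z$. Group the cells by $k$ and by their level-$L_0$ covariate cube $Q_0$. The groups have equal volumes, and
$$
N=(A_0^dD_1)^{L_0}D_2^{L-L_0}\approx A^{\alpha L},\qquad \alpha=(\beta\wedge1)(d+m\wedge\beta q)+(1-\beta)_+\{(d+m)\wedge\beta q\}.
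$$
Let $\chi_{Q_0}$ be the analogous cutoff in $\mathbb R^d$. The functions $F_i=\chi_{Q_0}(x)\psi(y/\ell-k)$ meet the requirements of Step 1, because $A^{L_0}\le1/\ell$.

Take $\delta=1/10$ and the least $L$ with $N\ge n$. Then (B.3) gives the lower bound $cc_0^L\ell\ge cn^{-\beta/\alpha-\varepsilon}$ for large $A$. For $\beta>1$ we have $\alpha=d+m_0$. For $\beta\le1$, the ratio $\alpha/\beta$ equals the first, second or third entry of (2) according as $\beta q\ge d+m$, $m\le\beta q<d+m$, or $\beta q<m$. In each case that entry is the minimum.

*Step 5. The third term of (1).* If $\kappa=0$, this term equals the second. So assume $\beta>1$ and $\kappa>0$. Then $p=q$ and $m_0=\beta q$.

Let $S$ be the integer part of $c_1A^{\kappa/d}$. By the definition of $\kappa$, a small $c_1$ independent of $A$ ensures
$$
B^qS^d\le A_0^m,\qquad S\le B/A .
$$
The constant $\Lambda$ is chosen below, independently of $A$. Take $A\ge16\Lambda d$ large enough that $S\ge2$. At every level, distribute all $B^qS^d$ pairs $(a,b)$ over the children of $Q'$, using the same labels for every child of $Q$.

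There are $M=S^{dL}$ slopes $v$. Since $S\le B/A$, they are $\Lambda$-separated in the supremum norm, and $\|v\|_\infty\le\Lambda h/\ell$. Group the cells by $i=(Q,k,v)$, where $Q$ is the level-$L$ covariate cube. The offset $o$ depends only on $(Q,v)$. Under $P_0$, group $i$ contributes the constant density $\sigma=\omega/(h^d\ell^q)$ on the sheared box
$$
\{(x,y):x\in Q,\ z_i\in[0,1]^q\},\qquad z_i=y/\ell-k-(o+v\cdot s)\mathbf e_1 .
$$

The shift in (B.4) is at most $1/8$. So for each $(Q,v)$ these boxes cover $Q\times[1/8,1]\times[0,1]^{q-1}$. On that set, $P_0$ dominates $M\sigma$ times Lebesgue measure. We perturb only the groups with $1/4\le\ell k_1\le1/2$, whose boxes lie in that set. Their number satisfies $N\asymp A_0^{dL}\ell^{-q}M$ and $cc_0^L\le N\omega\le1$.

Put $F_i=w(s)\psi(z_i)$ and $F_\theta=\sum_i\theta_iF_i$. Then $P_\theta-P_0$ has density $c'\delta\sigma F_\theta$, where $c'=(\int w_1)^{m-q}$. We claim that for all real coefficients,
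$$
\Big\|\sum_i\alpha_iF_i\Big\|_{L^2}^2\asymp h^d\ell^q\sum_i\alpha_i^2. \tag{B.5}
$$

The diagonal entries of the Gram matrix equal $ch^d\ell^q$. Distinct $F_i,F_{i'}$ are orthogonal unless they have the same $Q,k_2,\dots,k_q$ and different slopes. In that case, integration in $y$ gives
$$
\langle F_i,F_{i'}\rangle=h^d\ell^q\int w(s)^2\,\Gamma^{(d+1)}\big(k_1-k_1'+o-o'+(v-v')\cdot s\big)\,ds
$$
for a fixed smooth $\Gamma$ supported in $[-1,1]$. This holds because the autocorrelation of $w_1^{(d+1)}$ is, up to sign, a derivative of order $2d+2$ of the autocorrelation of $w_1$.

Integrate by parts $d+1$ times in a coordinate where $|v-v'|$ is largest. Since $\sum_{j\in\mathbb Z}|\Gamma(j+\cdot)|\le C$,
$$
\sum_{k_1'}|\langle F_i,F_{i'}\rangle|\le Ch^d\ell^q\|v-v'\|_\infty^{-d-1}.
$$
The sum over the $\Lambda$-separated slopes $v'\ne v$ is at most $Ch^d\ell^q\Lambda^{-d-1}$, with $C$ independent of $A$. Choose $\Lambda$ so that this is at most half the diagonal entry. Diagonal dominance proves (B.5).

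By (B.5) and the lower bound on $P_0$,
$$
\chi^2(P_\theta,P_0)\le\frac{C\delta^2\sigma^2h^d\ell^qN}{M\sigma}\le\frac{C\delta^2}{M}. \tag{B.6}
$$

Each point lies in the supports of at most $M$ of the $F_i$. Their first and second derivatives are bounded by $C/\ell$ and $C/\ell^2$. For uniformly random $\theta$, apply Hoeffding's inequality to $\nabla F_\theta$ on a grid of mesh $\ell/M$ in $[0,1]^{d+q}$. The grid has at most $e^{CL}$ points, and $\nabla F_\theta$ varies by at most $C/\ell$ on each grid cube. Hence, on a set $\Theta$ containing at least half of all sign vectors,
$$
\operatorname{Lip}(F_\theta)\le C\sqrt{ML}/\ell .
$$
Suppose $\theta,\theta'\in\Theta$ differ in at least $N/4$ places. Testing with $F_\theta-F_{\theta'}$ and using (B.5) gives
$$
W_1(P_\theta,P_{\theta'})\ge\frac{c\ell\delta\sigma}{\sqrt{ML}}\|F_\theta-F_{\theta'}\|_{L^2}^2\ge\frac{c\ell\delta N\omega}{\sqrt{ML}}. \tag{B.7}
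$$

Take the least $L$ with $NM\ge n$, and let $\delta$ be a small constant. By (B.6), Lemma 9 applies. We have $n\approx NM\approx A^{(d+\beta q+2\kappa)L}$, while the right side of (B.7) is $\approx A^{-(\beta+\kappa/2)L}$. This gives the third exponent in (1), up to $\varepsilon$.

*Step 6. Regression.* Let $h=1/\lceil n^{1/(2\beta+d)}\rceil$. Put $\nu_\theta=ch^\beta\sum_i\theta_iw(s^{(i)})$, where $s^{(i)}$ are the local coordinates of the $N=h^{-d}$ grid cubes of $[0,1]^d$. Define
$$
g_\theta(x,u)=\{u_1+\nu_\theta(x)u_1(1-u_1)\}\mathbf e_1 .
$$
The first response coordinate has conditional mean $1/2+\nu_\theta/6$ and conditional density $1+O(ch^\beta)$ on $[0,1]$. For small $c$, Lemma 9 applies to the $L^2$ distance between means, with separation of order $h^\beta$. Jensen's inequality gives the bound for the squared distance. ∎

## C Supporting lemmas

We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a fixed cube in $\mathbb R^N$, a Hölder ball of order $k$ and radius $\varrho$ has supremum-norm entropy at most $C(\varrho/t)^{N/k}$ at radius $t$. Consequently, for fixed $C_2$ and $\varepsilon$ and a large enough fixed integer $k$,
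$$
\{F:\|F\|_{C^k}\le Cn^{C_2}\rho^{-k}\}\ \text{ has entropy at most }Cn^\varepsilon\rho^{-N}\text{ at radius }cn^{-C_2}. \tag{C.1}
$$

**Lemma 2.** *If $J\ge n^{(m+2)/2}$, then $\mathbb E\mathcal E_1^2\le C/n$. For every $\beta>0$, $\mathbb E\mathcal E_3\le Cr_n$.*

*Proof.* Rounding to a grid of mesh $\rho$ bounds the second moment of the Wasserstein distance in $\mathcal E_1$ by $C(\rho^2+\rho^{-m}/J)$. Take $\rho=n^{-1/2}$.

The summands of $\hat R(\nu)$ are bounded, with mean $R(\nu)$ and variance at most $CR(\nu)$. Bernstein's inequality gives $\mathbb P(\mathcal E_3>t)\le2|\mathcal M_n|e^{-cnt}$. Finally, $\log|\mathcal M_n|\le Cr_n^{-d/(2\beta)}=Cnr_n$. ∎

A map $\Phi:(0,1)^N\to\mathbb R^N$ is *cellular* if its $i$th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$th. Such maps are injective. The *complexity* of a semialgebraic set or map is a bound on the number of variables and on the number and degrees of the polynomials describing it. It does not involve their coefficients.

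We use the cellular Yomdin–Gromov lemma of Binyamini and Novikov (2021), in its form uniform over semialgebraic families; see also Novikov and Zak (2023). After discarding charts of lower dimension, it gives the following statement.

> Let $E\subset(0,1)^N$ and $F:E\to[-1,1]^{N'}$ be semialgebraic, and let $k\ge1$. There are semialgebraic cellular maps $\Phi_i:(0,1)^N\to E$ whose images cover $E$ up to a null set, with $\Phi_i$ and $F\circ\Phi_i$ of class $C^k$. Their number, their complexity, and the $C^k$ norms of $\Phi_i$ and $F\circ\Phi_i$ are bounded in terms of $k$ and the complexity of $(E,F)$.

**Lemma 3.** *In this statement the images can be taken to be disjoint.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Take a covering $(\Phi_i)$ as above. Let $E_i$ be the set of points whose image under $\Phi_i$ lies in no earlier image.

By cylindrical decomposition, $E_i$ is, up to a null set, a disjoint union of boundedly many sets
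$$
\{(a,a_N):a\in V,\ \zeta_0(a)<a_N<\zeta_1(a)\}.
$$
Here $V\subset(0,1)^{N-1}$ and $0\le\zeta_0<\zeta_1\le1$ have bounded complexity. Apply the induction hypothesis to $V$ and $(\zeta_0,\zeta_1)$. For each resulting chart $\phi$, take
$$
(a,a_N)\mapsto\Phi_i\big(\phi(a),\ (1-a_N)\zeta_0(\phi(a))+a_N\zeta_1(\phi(a))\big).
$$
These maps are cellular, have disjoint images, and satisfy the required bounds by the chain rule. They miss only a null set, because the $\Phi_i$ are Lipschitz. ∎

In Lemmas 4–8, $\beta>1$. Extend each $g\in\mathcal H$ to $\mathbb R^{d+m}$ with Hölder norm at most $C$. Let $g_h$ be its convolution, at bandwidth $h\le1$, with a fixed smooth compactly supported kernel that reproduces polynomials of degree $\lfloor\beta\rfloor$. Then
$$
\|g-g_h\|_\infty\le Ch^\beta,\qquad \|\partial^\alpha g_h\|_\infty\le C_\alpha h^{1-|\alpha|}\quad(|\alpha|\ge1). \tag{C.2}
$$
All smoothed densities below vanish for $y$ outside a fixed open cube $\mathcal Y$. The chain rule also gives
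$$
|\partial^\alpha U|\le C\rho^{1-|\alpha|}\ \ (1\le|\alpha|\le k)\quad\Longrightarrow\quad\|\varphi_1(U/\rho)\|_{C^k}\le C\rho^{-k}\qquad(\rho\le1). \tag{C.3}
$$

**Lemma 4.** *Let $1/n\le\ell\le h\le\ell^{1/\beta}\le1$. Define $H,\tau\in(0,1]$ by $h=H\tau$ and $\ell=H^\beta\tau$. The supremum-norm entropy of $\{\pi_{g_h,\ell}:g\in\mathcal H\}$ at radius $n^{-2}$ is at most $Cn^\varepsilon$ times each of the following:*

*(a) $h^{-(d+m)}$;*

*(b) $\ell^{-(d+q)}$;*

*(c) $H^{-(d+m)}\tau^{-(d+q)}$, under Condition 3.*

*Proof.* The map $g\mapsto\pi_{g,\ell}$ is $Cn^{q+1}$-Lipschitz for the supremum norm. So (a) follows by applying (C.1) to $g_h$. By (C.2), (C.3) and $h\ge\ell$, we have $\|\pi_{g_h,\ell}\|_{C^k}\le C\ell^{-q-k}$. This gives (b).

For (c), cut $[0,1]^{d+m}$ into cubes $Q\times Q'$ of side $1/\lceil1/H\rceil$, with local coordinates $(s,t)$. On each cube, let $P(s,t)$ be the Taylor polynomial of $g$ of degree $\lfloor\beta\rfloor$ at a corner, with coefficients rounded to multiples of $H^\beta$. There are at most $n^C$ choices of $P$ per cube.

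Put $r=(g_h-P)/H^\beta$. On any fixed dilate of the cube, $(g-P)/H^\beta$ and its first derivatives in $(s,t)$ are bounded. The kernel reproduces $P$ and has bandwidth of order $\tau$ in these coordinates. Therefore
$$
\|r\|_\infty\le C_3,\qquad|\partial^\alpha r|\le C_\alpha\tau^{1-|\alpha|}\quad(|\alpha|\ge1). \tag{C.4}
$$

Let $z(s,y,t)=(y-P(s,t))/H^\beta$. For $x\in Q$, the contribution of $Q'$ to $\pi_{g_h,\ell}(x,y)$ is
$$
|Q'|\,\ell^{-q}\int_{(0,1)^m}\varphi_1\Big(\frac{z(s,y,t)-r(s,t)}{\tau}\Big)\,dt. \tag{C.5}
$$
The integrand vanishes outside
$$
E=\{(s,y,t)\in(0,1)^d\times\mathcal Y\times(0,1)^m:\ \|z\|_\infty<C_3+1\}.
$$
The set $E$ and the bounded map $z|_E$ have bounded complexity. After a fixed rescaling, apply Lemma 3 to them with order $k+1$, placing $(s,y)$ before $t$. This gives boundedly many charts
$$
\Phi_i(a,a')=(\Phi_i'(a),\Phi_i''(a,a')),\qquad a\in(0,1)^{d+q},\ a'\in(0,1)^m .
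$$
They depend on $g$ only through $P$.

By Fubini's theorem and a change of variables in $t$, for almost every $(s,y)$ the integral in (C.5) equals
$$
\sum_{i:\ (s,y)\in\operatorname{im}\Phi_i'}G_i\big((\Phi_i')^{-1}(s,y)\big),\qquad
G_i(a)=\int_{(0,1)^m}\varphi_1\Big(\frac{(z-r)\circ\Phi_i(a,a')}\tau\Big)\det\partial_{a'}\Phi_i''(a,a')\,da' .
$$
The determinant is nonnegative because the chart is cellular, and it is bounded in $C^k$. By (C.4) and the bounds on the charts, $U=(z-r)\circ\Phi_i$ satisfies the hypothesis of (C.3) with $\rho=\tau$. Thus $\|G_i\|_{C^k}\le C\tau^{-k}$.

Each $G_i$ is a function of only $d+q$ variables. By (C.1), specifying it to accuracy $cn^{-q-2}$ costs entropy at most $Cn^\varepsilon\tau^{-(d+q)}$. Specifying $P$ and all the $G_i$ on all cubes therefore costs at most
$$
CH^{-(d+m)}\{\log n+n^\varepsilon\tau^{-(d+q)}\}.
$$
Two generators with the same specification have functions $\pi_{g_h,\ell}$ within $n^{-2}$ of each other almost everywhere. By continuity this holds everywhere. ∎

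**Lemma 5.** *Let $1/n\le\ell\le h\le h'\le\ell^{1/\beta}\le1$, $h'\le2h$ and $n^{-2}\le\delta\le h^\beta/\ell$. The $\|\cdot\|_*$-entropy of $\{\pi_{g_h,\ell}-\pi_{g_{h'},\ell}:g\in\mathcal H\}$ at radius $\delta$ is at most*
$$
Cn^\varepsilon h^{-d}\ell^{-q}\Big(\frac{h^\beta}{\ell\delta}\Big)^2 .
$$
*If $h^\beta=\ell$, the same bound holds for $\{\pi_{g_h,\ell}:g\in\mathcal H\}$.*

*Proof.* Let $V_u(x,y)=\varphi_\ell(y-g_h(x,u))-\varphi_\ell(y-g_{h'}(x,u))$, omitting the second term for the last assertion. The function to be approximated is $\mathbb EV_\eta$. In both cases,
$$
\|V_u(x,\cdot)\|_{L^2}\le\sigma:=C\ell^{-q/2}h^\beta/\ell .
$$

Draw $u_1,\dots,u_K$ independently from $P_\eta$, and put $\bar V=K^{-1}\sum_aV_{u_a}$. For fixed $x$, the norm $\|(\bar V-\mathbb EV_\eta)(x,\cdot)\|_{L^2}$ has mean at most $\sigma/\sqrt K$. By the bounded differences inequality, it exceeds $(1+t)\sigma/\sqrt K$ with probability at most $e^{-t^2/2}$.

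The functions $V_u$ are $Cn^{q+1}$-Lipschitz in $x$ and vanish for $y\notin\mathcal Y$. A union bound over a grid of $n^C$ covariates gives a realization with
$$
\|\bar V-\mathbb EV_\eta\|_*\le C\sigma\sqrt{\log n/K}+\delta/4\le\delta/2,\qquad K=\lceil C\sigma^2\delta^{-2}\log n\rceil .
$$
The function $\bar V$ is determined within $\delta/2$ once the $2K$ functions $g_h(\cdot,u_a)$ and $g_{h'}(\cdot,u_a)$ are known to accuracy $cn^{-q-3}$. By (C.1) and (C.2), each costs entropy at most $Cn^{\varepsilon/2}h^{-d}$. ∎

The next lemma is where the three terms of (1) enter. Lemmas 6–8 hold with $\gamma$ under Condition 3, and with $\gamma'$ without it.

**Lemma 6.** *For a suitable constant $C_0$ and every fine scale, $\log|\mathcal N_\ell|\le Cn^{1+\varepsilon}e_n^2/\ell^2$.*

*Proof.* Choose bandwidths $\ell^{1/\beta}=h^{(0)}\ge\dots\ge h^{(I)}=h_n$, with successive ratios at most two and $I\le C\log n$. All of them lie in $[\ell,\ell^{1/\beta}]$.

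Write $\pi_{g,\ell}$ as the smoothed density at bandwidth $h^{(0)}$, plus the $I$ successive differences, plus a remainder. By (C.2), the remainder has norm at most $Ce_n/\ell$. Cover each of the $I+1$ classes of terms at radius $\delta=e_n/\{\ell(I+1)\}$. Sums of centres form a $Ce_n/\ell$-net. Doubling its radius puts the centres in $\{\pi_{g,\ell}\}$, and this fixes $C_0$.

Consider the term with smaller bandwidth $h=h^{(i)}$, and define $H,\tau$ as in Lemma 4. The bounds of that lemma at adjacent bandwidths are comparable. So the entropy of this term is at most
$$
Cn^{\varepsilon/2}H^{-(d+m_0+\kappa)}\tau^{-(d+p)}. \tag{C.6}
$$
Here we use (a) if $m\le q$, (b) if $m\ge\beta q+(\beta-1)d$, and (c) otherwise. If $\kappa>0$, then $m_0=\beta q$ and $p=q$, and Lemma 5 gives the further bound
$$
Cn^{\varepsilon/2}H^{-(d+m_0)}\tau^{-(d+p)}(h^\beta/e_n)^2. \tag{C.7}
$$

Put $\xi_1=\log(1/H)$, $\xi_2=\log(1/\tau)$ and $\xi_3=\log(h^\beta/e_n)$. These are nonnegative, and
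$$
\gamma\log n=\beta\xi_1+\beta\xi_2+\xi_3,\qquad\log(\ell/e_n)=(\beta-1)\xi_2+\xi_3 .
$$
By (C.6) and (C.7), the entropy multiplied by $\ell^2/e_n^2$ is at most $Cn^{\varepsilon/2}\exp(\Xi)$, where
$$
\Xi=(d+m_0)\xi_1+(2\beta+d+p-2)\xi_2+2\xi_3+\min\{\kappa\xi_1,2\xi_3\}.
$$

It remains to check $\gamma\,\Xi\le\beta\xi_1+\beta\xi_2+\xi_3$. Both sides are linear on each of the two cones cut out by $\kappa\xi_1=2\xi_3$. So it suffices to check the rays through
$$
(0,1,0),\qquad(1,0,0),\qquad(2,0,\kappa),\qquad(0,0,1).
$$
The first three inequalities say that $\gamma$ is at most the three terms in (1). The fourth says $\gamma\le1/2$, which follows from the first. Hence $\exp(\Xi)\le n$, and summing over $i$ proves the lemma.

Without Condition 3, run the same argument with $(m_0,p,\kappa)$ replaced by $(m,m,0)$ and bound (a), or by $(\beta q,q,(\beta-1)d)$ and bound (b). These give the two exponents whose maximum is $\gamma'$. ∎

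**Lemma 7.** *For $g\in\mathcal H$, $W_1(P_{X,g},P_{X,Y})\le C\{d_{\mathcal F_n}(P_{X,g},P_{X,Y})+e_n\}\log n$.*

*Proof.* It suffices to test with 1-Lipschitz functions $f$ on $\mathbb R^{d+q}$ satisfying $|f|\le C$. Let $\mathsf S_j$ be convolution with $\varphi_{2^{-j}}$, let $2^{-j_1}$ be the smallest scale, and put $f_j=\mathsf S_j\mathsf S_{j+1}\cdots\mathsf S_{j_1}f$.

Then $\|f-f_{j_1}\|_\infty\le Ce_n$, and $f_0=\mathsf S_0b_0$ with $|b_0|\le C$. For $j\ge1$,
$$
f_j-f_{j-1}=\mathsf S_jb_j,\qquad b_j=(\mathrm{Id}-\mathsf S_{j-1})\mathsf S_{j+1}\cdots\mathsf S_{j_1}f,\qquad|b_j|\le C2^{-j}.
$$
A coarse scale thus contributes at most $Cd_{\mathcal F_n}(P_{X,g},P_{X,Y})$ to $(P_{X,g}-P_{X,Y})f$. A fine scale $\ell$ contributes at most $C\ell\iint|\pi_{g,\ell}-\pi_{g^*,\ell}|\,dy\,dP_X$.

Let $\pi,\pi'\in\mathcal N_\ell$ be nearest to these two densities, and put $b=\operatorname{cl}\{n(\pi-\pi')\}$. Since $|t|\le t\operatorname{cl}(nt)+1/n$,
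$$
\ell\iint|\pi_{g,\ell}-\pi_{g^*,\ell}|\le\ell\iint b\,(\pi_{g,\ell}-\pi_{g^*,\ell})+Ce_n\le d_{\mathcal F_n}(P_{X,g},P_{X,Y})+Ce_n .
$$
There are $O(\log n)$ scales. ∎

**Lemma 8.** $\mathbb E\mathcal E_2\le Cn^\varepsilon e_n$.

*Proof.* It suffices to treat one scale at a time.

At a fine scale there are at most $|\mathcal N_\ell|^2$ critics, each bounded by $\ell$. For each of them, $\bar f_g(x)=\ell\int b(x,y)\pi_{g,\ell}(x,y)\,dy$ with $|b|\le1$. So $\bar f_g$ is uniformly within $C_0e_n$ of one of $|\mathcal N_\ell|^3$ functions bounded by $\ell$. Hoeffding's maximal inequality and Lemma 6 bound both expected suprema by
$$
C\ell\sqrt{\log(2|\mathcal N_\ell|)/n}+Ce_n\le Cn^{\varepsilon/2}e_n .
$$

For the coarse scales, note that $\gamma$ and $\gamma'$ are at most $\beta/(2\beta+d+p-2)$. Therefore
$$
n^{-1/2}h_n^{1-(d+p)/2}\le e_n. \tag{C.8}
$$
The support of $P_{X,Y}$ is bounded and lies in a Lipschitz image of $[0,1]^{d+m}$. Its $C\ell$-neighbourhood thus has volume at most $C\ell^{q-p}$. By Cauchy–Schwarz, the first expected supremum is
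$$
\ell\,\mathbb E\|\varphi_\ell*(P_n-P_{X,Y})\|_{L^1}\le C\ell\,\big(\ell^{q-p}\ell^{-(d+q)}/n\big)^{1/2}\le Ce_n,
$$
where we used $\ell\ge h_n$, $d+p\ge2$ and (C.8).

In the second supremum, replace $g$ by $g_{h_n}$ at cost $Ce_n$. By (C.2) and the chain rule, the resulting functions of $x$ are bounded by one, and their derivatives of order $j\ge1$ are $O(h_n^{1-j})$. The Kolmogorov–Tikhomirov bound with orders $1$ and $d$ shows that their entropy at radius $t$ is at most $C\min\{t^{-d},h_n^{1-d}/t\}$. Dudley's inequality bounds the expected supremum by
$$
Cn^{-1/2}\Big\{1+\int_0^{h_n}(h_n^{1-d}/t)^{1/2}dt+\int_{h_n}^1t^{-d/2}dt\Big\}\le Cn^{-1/2}(1+h_n^{1-d/2})\log n .
$$
By (C.8), this is at most $Ce_n\log n$. ∎

**Lemma 9.** *Let $N\ge100$ and let $\Theta\subset\{\pm1\}^N$ have at least $2^{N-1}$ elements. Suppose $n\chi^2(P_\theta,P_0)\le N/100$ for all $\theta\in\Theta$. Suppose also that the estimands at $\theta,\theta'\in\Theta$ are at distance at least $\Delta$ whenever the vectors differ in at least $N/4$ places. Then every estimator based on $n$ observations has maximal expected error at least $\Delta/4$.*

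*Proof.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So $\Theta$ contains an $N/4$-separated set with at least $e^{N/8}/2$ elements. The Kullback–Leibler divergence is at most $\chi^2$. Fano's inequality therefore bounds the testing error on this set from below by
$$
1-\frac{N/100+\log2}{N/8-\log2}\ge\frac12 .
$$
An estimation error below $\Delta/2$ would identify the hypothesis, which proves the lemma. ∎
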